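\documentclass{scrartcl}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\proba{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\def\bD{\mathbf{D}}
\def\bG{\mathbf{G}}
\def\bJ{\mathbf{J}}
\def\bK{\mathbf{K}}
\def\bL{\mathbf{L}}
\def\bN{\mathbf{N}}
\def\bS{\mathbf{S}}
\def\bU{\mathbf{U}}
\def\bV{\mathbf{V}}
\def\bW{\mathbf{W}}
\def\bY{\mathbf{Y}}
\def\tM{\widetilde{M}}
\def\tb{\widetilde{b}}

\begin{document}

\title{Following One Packet: exact end-to-end delays in FIFO trees of unit-rate queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact results on networks of deterministic queues mostly describe the aggregate traffic, whereas guarantees are given to individual flows.
We study slotted tree networks of unit-rate FIFO servers, in which independent sources of i.i.d.\ batches send packets to the root with total load below one.
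We compute the joint stationary law of the waiting times of a packet at all the nodes of its path.
The key fact is that the rank of the packet in its busy period is a Markov chain along the path, with explicit transitions.
For light-tailed batches, we deduce a closed-form error bound on the end-to-end delay and its exact decay rate $\delta$.
If moreover every source can emit a batch of size one and the parameters avoid certain equalities, the tail is equivalent to $CR^{-3N/2}\delta^{-R}$, where $N$ counts saturated links.
Finally, for Poisson sources, we compute the best error bound that depends only on the total load, whatever the shape and depth of the tree.
\end{abstract}

\section{Introduction}

Access networks collect the traffic of many sources through a tree of links, whose switches commonly forward packets in their order of arrival (FIFO).
To dimension such a network, one needs the probability that a packet of a given flow waits at least $R$ slots on its way to the root.
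This is hard even for deterministic servers.
The successive waiting times of a packet are dependent, and the traffic that it meets has already been shaped by other queues.

Stochastic network calculus answers with upper bounds.
They exist for trees under arbitrary multiplexing~\cite{BNS22} and for FIFO paths~\cite{GLB11}, and they have been sharpened for tandems~\cite{Bo22,CM23}.
Tight delay bounds for FIFO trees are known in the deterministic theory~\cite{LMMS06}.

Bouillard, Comte, de Panafieu and Mathieu~\cite{BCPM18} proposed to compute exact generating functions instead, with the kernel method.
They obtained the backlog of a slotted queue, of two flows with priorities, and of two queues in tandem.
They left delays for future work and named networks as the main difficulty, because their analysis merges the flows at each queue.

The aggregate traffic of a unit-rate tree is indeed well understood: every subtree behaves like a single queue~\cite{Mo78,NRM05}, which gives delays averaged over the flows~\cite{MWE96}.
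For individual flows, Kaplan~\cite{Ka80} and Shalmon and Kaplan~\cite{SK84} solved the \emph{line}, where fresh Poisson traffic joins the path at each node.
Shalmon~\cite{Sh87} carried this work over to trees; as far as we know, the distributions obtained there concern priority-type merging of the links.
We know of no end-to-end law for a path whose FIFO nodes also receive the outputs of other queues, which is the usual situation in a tree.

In this article, we solve that case.
Throughout, the servers have unit rate, the sources are independent with i.i.d.\ batches, no flow leaves before the root, and the total load is $\rho<1$.
\begin{itemize}
\item Theorem~\ref{th:law} gives the joint law of the waiting times along any path of any such tree.
\item Theorem~\ref{th:rate} gives, for light-tailed batches, an explicit error bound and the exact decay rate of the end-to-end delay.
\item Theorem~\ref{th:exact} gives an equivalent of the tail, when batches of size one occur and certain ties between parameters are excluded. It shows that the generating function can be transcendental for rational inputs.
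\item Theorem~\ref{th:worst} gives, for Poisson sources and every $R$, the supremum of the violation probability over all trees of load $\rho$.
\end{itemize}

We collect facts on the single queue in \S\ref{sec:gf}.
The exact law is derived in \S\ref{sec:law} and its tail is studied in \S\ref{sec:asympt}.
The worst tree is found in \S\ref{sec:worst}, and \S\ref{sec:num} gives numerical examples.

\section{Generating functions}
\label{sec:gf}

Consider one queue that sends one packet per slot, possibly in the slot where the packet arrives.
Its batches are i.i.d., with generating function $M$ and mean $M'(1)<1$.
A slot is \emph{idle} if no packet is sent.
Idle slots form a renewal process of density $1-M'(1)$.
The gap between two of them is distributed as the size of a Galton-Watson tree (see~\cite{BCPM18}), with generating function
$$T(z)=zM(T(z)).$$

Let the queue be idle in slot $0$, and let $\bK_n$ be the number of idle slots among $1,\dots,n$.
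We will use
$$m(n,x)=\E\big[x^{-\bK_n};\ \text{slot $n$ is idle}\big]
\quad\text{and}\quad
h(n,x)=\E\big[x^{n-\bK_n}\big].$$
The second function counts the packets sent in $n$ slots.
Cutting time at the idle slots gives
\begin{equation}
\label{eq:mh}
\sum_{n\ge0}m(n,x)z^n=\frac1{1-T(z)/x},
\qquad
\sum_{n\ge0}\frac{h(n,x)}{x^n}z^n=\frac{1-T(z)}{1-z}\cdot\frac1{1-T(z)/x}.
\end{equation}

We call $M$ \emph{light-tailed} if it is entire, or if it has a radius of convergence larger than $1$ at which it tends to infinity.
Suppose that $M$ is light-tailed and not affine.
Then $y/M(y)$ has a unique maximum $r>1$, reached at some $\tau>1$.
The radius of convergence of $T$ is $r$, and $T(y/M(y))=y$ for $0\le y\le\tau$.
If $M$ is affine, the same holds with $\tau=\infty$ and $r=\sup_y y/M(y)$.
For $x\ge1$, define
$$\tM(x)=\begin{cases}M(x)&\text{if }x\le\tau,\\ x/r&\text{if }x\ge\tau.\end{cases}$$
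The function $\theta\mapsto\log\tM(e^\theta)$ is convex, nondecreasing and continuously differentiable.
It encodes the classical effective bandwidth of the output~\cite{Ch95}.

\begin{lemma}
\label{lem:h}
If $M$ is light-tailed and $x\ge1$, then $h(n,x)\le\tM(x)^n$ and $h(n,x)^{1/n}\to\tM(x)$.
\end{lemma}

\begin{proof}
Emptying the queue after slot $n$ can only reduce its later output, so $h(n+n',x)\ge h(n,x)h(n',x)$.
Hence $h(n,x)^{1/n}$ converges to its supremum.
The second series of Eq.~\eqref{eq:mh} has radius $x/M(x)$ if $x<\tau$ and radius $r$ otherwise, which identifies the limit.
\end{proof}

\section{The delay of a tagged packet}
\label{sec:law}

\subsection{Queueing model}

The network is a finite rooted tree.
Each node $v$ has a local source, whose batches are i.i.d.\ with generating function $A_v$ (possibly $A_v=1$).
The sources are independent.
The \emph{ports} of $v$ are its local source and the links from its children.
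In each slot, $v$ receives its batch and the packets sent by its children in that slot.
It appends them to its queue following a fixed order of the ports, and then sends the first packet of the queue, if any, to its parent.
Packets sent by the root leave the network.

A packet that never waits thus crosses the tree within one slot.
In~\cite{BCPM18} each hop takes one slot.
Shifting the clock of each node by its depth turns that model into ours, so the two delays differ by the number of hops.

Let $M_v$ be the product of the $A_w$ over the subtree of $v$, and let $\rho_v=M_v'(1)$.
We write $T_v$, $m_v$, $h_v$, $\tau_v$, $r_v$ and $\tM_v$ for the objects that \S\ref{sec:gf} attaches to $M_v$.
The load $\rho$ of the root is less than $1$.
The next lemma is the known reduction property~\cite{Mo78,NRM05}.

\begin{lemma}
\label{lem:red}
Node $v$ is idle in a slot if and only if its subtree holds no packet before this slot and receives none during it.
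Consequently, $v$ is busy in the same slots as a single queue fed by all the sources of its subtree.
\end{lemma}

\begin{proof}
Node $v$ is idle if and only if its queue was empty, its batch is empty and its children are idle.
The first claim follows by induction.
So the subtree loses one packet in every slot in which it has one, as a single queue does.
\end{proof}

The stationary single queue attached to the root has idle slots arbitrarily far in the past.
The stationary network is obtained by starting empty at any of them.

\subsection{Generating function}

Fix a flow, that is, a source with positive mean.
Number the nodes of its path $1,\dots,H$, where $H$ is the root.
We tag a typical packet of this flow and call $0$ its slot of arrival.
Its batch is size-biased, its position in the batch is uniform, and all the other batches keep their law.
The number of packets ahead of it in its batch has generating function
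$$b_1(x)=\frac{1-A_1(x)}{A_1'(1)\,(1-x)}.$$

Let $\bD_i$ be the slot in which the tagged packet leaves node $i$, and let $\bS_i$ be the last idle slot of node $i$ before slot $0$.
With $\bD_0=0$ and $\bS_0=-1$, put
$$\bW_i=\bD_i-\bD_{i-1},\qquad \bG_i=\bS_{i-1}-\bS_i,\qquad \bL_i=\bD_i-\bS_i.$$
Then $\bW_i$ is the waiting time at node $i$, and $\bD=\bD_H$ is the \emph{end-to-end delay}.
By Lemma~\ref{lem:red}, $\bG_i\ge0$ and node $i$ is busy in all the slots of $(\bS_i,\bD_i]$.
So $\bL_i$ is the rank of the tagged packet in its busy period at node $i$, and
$$\bL_0=1,\qquad \bL_i=\bL_{i-1}+\bW_i+\bG_i.$$

The \emph{side ports} of node $i$ are its ports other than the link from $i-1$; all the ports of node $1$ are side ports.
For a side link $c$, let $e_c=0$ if it precedes the port of the tagged packet, and $e_c=1$ otherwise.
For $i\ge2$, let $b_i=A_i$ if the local source precedes that port, and $b_i=1$ otherwise.
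For $n\ge1$, define
\begin{equation}
\label{eq:sigma}
\sigma_i(n,x)=A_i(x)^{n-1}\,b_i(x)\prod_{c\text{ side link of }i}h_c(n-e_c,x).
\end{equation}
This function counts the side packets queued ahead of the tagged packet, if the side subtrees start empty and the tagged packet arrives in the $n$-th slot.

We treat index $0$ as a node that is idle in every negative slot.
Thus $M_0=\tM_0=1$, $\rho_0=0$, $T_0(z)=z$ and $\tau_0=r_0=\infty$.
Finally, let $\kappa_i=(1-\rho_i)/(1-\rho_{i-1})$.

\begin{theorem}
\label{th:law}
The sequence $(\bW_i,\bL_i)_{1\le i\le H}$ is a Markov chain whose $i$-th transition depends only on $\bL_{i-1}$.
It is given by
\begin{equation}
\label{eq:law}
\E\big[x^{\bW_i}z^{\bG_i}\,\big|\,\bL_{i-1}=\ell\big]
=\kappa_i\Big(1-\frac{T_i(z)}x\Big)\sum_{g\ge0}m_{i-1}(g,x)\,\sigma_i(g+\ell,x)\,z^g .
\end{equation}
This is an identity of power series in $z$, for every $x\ne0$ at which $A_i$ and $b_i$ converge absolutely.
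\end{theorem}

\begin{proof}
Let $\mathcal E$ be an event that prescribes $(\bW_j,\bL_j)$ for all $j<i$, with $\bL_{i-1}=\ell$.
It fixes $d=\bD_{i-1}$ and $s=\bS_{i-1}=d-\ell<0$.
When node $i-1$ is idle, its whole subtree is idle and empty.
Hence
$$\mathcal E=\{i-1\text{ is idle in slot }s\}\cap\mathcal E',$$
where $\mathcal E'$ depends only on the batches of that subtree after slot $s$.
In particular, $\proba(\mathcal E)=(1-\rho_{i-1})\proba(\mathcal E')$.

Fix $g\ge0$, and run the subtree of $i$ from the empty state at the end of slot $s-g$.
In this system, let $\bK$ be the number of idle slots of node $i-1$ in $(s-g,s]$.
Let $\bU$ be the number of side packets of node $i$ that arrive in $(s-g,d]$ and would precede a tagged packet arriving in slot $d$.
Put
$$\bV_g=x^{\bU-\bK}\,1_{\{i-1\text{ is idle in slot }s\}},
\qquad
f(g)=\E\big[\bV_g;\ i\text{ is busy throughout }(s-g,s]\big],$$
where the indicator is $1$ if $g=0$.
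The number $f(g)$ depends on $\mathcal E$ only through $\ell$.

On $\mathcal E\cap\{\bG_i=g\}$, this system coincides with the real one.
After slot $s-g$, node $i$ receives $(g-\bK)+(\ell-1)+\bU$ packets ahead of the tagged one, and it sends $g+\ell-1$ of them before slot $d$.
Therefore $\bW_i=\bU-\bK$.

Three groups of batches are independent:
those up to slot $s-g$, which decide whether $i$ is idle in that slot;
those of the subtree of $i-1$ after slot $s$, which decide $\mathcal E'$;
and the remaining ones, which enter $f(g)$.
So $\E[x^{\bW_i};\bG_i=g,\mathcal E]=(1-\rho_i)f(g)\proba(\mathcal E')$, that is,
\begin{equation}
\label{eq:f}
\E\big[x^{\bW_i};\bG_i=g\,\big|\,\mathcal E\big]=\kappa_if(g).
\end{equation}

It remains to compute $f$.
Without the constraint on node $i$, its ports are independent, so
$$\E[\bV_g]=m_{i-1}(g,x)\,\sigma_i(g+\ell,x).$$
Split this expectation according to the last idle slot $s-g+a$ of node $i$ in $(s-g,s]$, with $a=0$ if there is none.
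The first $a$ slots contribute to $\bU-\bK$ the number of packets received by $i$, minus $a$.
All these packets have been sent, so this contribution is minus the number of idle slots of $i$.
In slot $s-g+a$ the whole subtree is idle, and it starts afresh.
Hence
$$\E[\bV_g]=\sum_{a=0}^g m_i(a,x)f(g-a).$$
By Eq.~\eqref{eq:mh}, $\sum_g f(g)z^g=(1-T_i(z)/x)\sum_g\E[\bV_g]z^g$.
With Eq.~\eqref{eq:f}, this proves the theorem.
\end{proof}

The proof combines two older ideas.
Nested busy periods underlie the solutions of tandem networks~\cite{SK84,DDR07}.
Products of transient transforms appear in Cohen's study of one buffer fed by on-off sources~\cite{Co74}.

If node $i$ has no side link, the sum in Eq.~\eqref{eq:law} is given by Eq.~\eqref{eq:mh}, and the transition becomes
$$\kappa_i\,b_i(x)A_i(x)^{\ell-1}\,\frac{x-T_i(z)}{x-T_{i-1}(zA_i(x))}.$$
The denominator is the kernel of the two-flow queue of~\cite{BCPM18}, and $x=T_i(z)$ is its small root.
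On a line, $(\bL_i)$ is therefore a branching process with immigration, whose generations are the hops.

For a general tree, let $F_i(u,z)=\E[u^{\bD_i}z^{\bL_i}]$, so that $F_0(u,z)=z$ and $\E[u^{\bD}]=F_H(u,1)$.
With $x=uz$, Theorem~\ref{th:law} gives
\begin{equation}
\label{eq:rec}
F_i(u,z)=\kappa_i\Big(1-\frac{T_i(z)}x\Big)\sum_{n\ge1}z^n\sigma_i(n,x)\,[\zeta^n]\frac{F_{i-1}(u,\zeta)}{1-T_{i-1}(\zeta)/x},
\end{equation}
provided that all the series converge when $u$, $z$ and $x$ are replaced by their moduli.

\paragraph{Backlog of one flow}
Let $\bY$ be the number of packets of our flow in the network at the end of a slot.
They leave in order, and none is delayed by a later one.
Summing over the packets present gives a form of the distributional Little law,
$$\sum_{n\ge1}\proba(\bY\ge n)y^{n-1}=A_1'(1)\sum_{t\ge0}A_1(y)^t\,\E[y^{\bJ};\bD>t],$$
where $\bJ$ counts the packets behind the tagged one in its batch.
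The last expectation is obtained from Theorem~\ref{th:law} by replacing $b_1(x)$ with $\frac{A_1(y)-A_1(x)}{A_1'(1)(y-x)}$.

\section{Asymptotic performance}
\label{sec:asympt}

In this section every $A_v$ is light-tailed.
We delete the subtrees that carry no traffic, and the nodes $i\ge2$ without side traffic, where no packet waits.
We also discard the case where the only source is Bernoulli, in which $\bD=0$.

\subsection{Error bound and decay rate}

For $x\ge1$, define, with products over the side links of node $i$,
$$B_i(x)=A_i(x)\prod_c\tM_c(x),\qquad
\tb_i(x)=b_i(x)\prod_{c:\,e_c=0}\tM_c(x),\qquad
I_i(x)=\tM_{i-1}(x)B_i(x).$$
These functions may take the value $+\infty$.
We have $B_i(x)>1$ for $x>1$, and Lemma~\ref{lem:h} gives
\begin{equation}
\label{eq:sigmabound}
\sigma_i(n,x)\le\tb_i(x)B_i(x)^{n-1}.
\end{equation}
Given $u>1$, we go back along the path with the recursion
\begin{equation}
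\label{eq:x}
x_{j-1}=x_jB_j(x_j),\qquad z_j=x_j/u,\qquad t_j=T_j(z_j).
\end{equation}

\begin{lemma}
\label{lem:bound}
Let $u>1$ and $1\le z<r_i$, and start Eq.~\eqref{eq:x} from $x_i=uz$.
If $I_j(x_j)<u$ for $1\le j\le i$, then $z_{j-1}<r_{j-1}$ and $t_{j-1}<x_j$ for these $j$, and
$$F_i(u,z)\le z\,(1-\rho_i)\prod_{j=1}^i\tb_j(x_j)\,\frac{x_j-t_j}{x_j-t_{j-1}}<\infty .$$
Equality holds if the nodes $1,\dots,i$ have no side link.
\end{lemma}

\begin{proof}
Let $y_j=\min(x_j,\tau_{j-1})$.
By the definition of $\tM_{j-1}$,
\begin{equation}
\label{eq:z}
z_{j-1}=z_jB_j(x_j)=\frac{I_j(x_j)}u\cdot\frac{y_j}{M_{j-1}(y_j)} .
\end{equation}
So $z_{j-1}<r_{j-1}$ and $t_{j-1}<y_j\le x_j$.
By Eqs.~\eqref{eq:mh} and~\eqref{eq:sigmabound}, both series in Eq.~\eqref{eq:law} converge absolutely at $(x_j,z_j)$.
The left-hand side is positive, hence so is the factor $1-t_j/x_j$.
We obtain
$$\E\big[u^{\bW_j}z_j^{\bL_j-1}\,\big|\,\bL_{j-1}=\ell\big]
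\le\kappa_j\,\tb_j(x_j)\,\frac{x_j-t_j}{x_j-t_{j-1}}\;z_{j-1}^{\ell-1}.$$
Apply this for $j=i,\dots,1$, and use $\bL_0=1$.
The only inequality used is Eq.~\eqref{eq:sigmabound}, which is an equality at a node without side links.
\end{proof}

From now on, Eq.~\eqref{eq:x} is started from $x_H=u$ unless stated otherwise, and we write $x_i(u)$ and $z_i(u)$.
Define
\begin{equation}
\label{eq:delta}
\delta=\sup\{u\ge1:\ I_i(x_i(u))\le u\text{ for all }1\le i\le H\}.
\end{equation}
Each function $\theta\mapsto\log I_i(x_i(e^\theta))$ is convex and continuous, with values in $[0,\infty]$.
It vanishes at $0$, where its slope is
$$\rho_i\prod_{j>i}(1+\rho_j-\rho_{j-1})\le\rho_ie^{1-\rho_i}<1.$$
Moreover $I_H(u)/u\to\infty$, because the root has two ports with traffic or a non-Bernoulli source.
It follows that $1<\delta<\infty$ and that $I_i(x_i(u))<u$ for $1<u<\delta$.
We mark the values at $u=\delta$ with a star.
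At least one node satisfies $I_i(x_i^*)=\delta$; we call such a node a \emph{bottleneck}.

\begin{theorem}
\label{th:rate}
For light-tailed sources, all $R\ge0$ and all $1<u<\delta$,
\begin{equation}
\label{eq:bound}
u^R\,\proba(\bD\ge R)\le\E[u^{\bD}]\le(1-\rho)\prod_{i=1}^H\tb_i(x_i)\,\frac{x_i-t_i}{x_i-t_{i-1}}.
\end{equation}
The second inequality is an equality on a line.
In every tree,
$$\lim_{R\to\infty}\frac1R\log\proba(\bD\ge R)=-\log\delta.$$
\end{theorem}

The equality on a line is a discrete-time counterpart of the result of~\cite{SK84}.

\begin{proof}
Eq.~\eqref{eq:bound} is Lemma~\ref{lem:bound} with $i=H$ and $z=1$.
It remains to bound the tail from below.

Let $k$ be a bottleneck and let $\theta_i=\log x_i^*$.
Put
$$\nu_k=\frac{x_k^*I_k'(x_k^*)}{I_k(x_k^*)},\qquad
\mu_i=\frac{x_i^*B_i'(x_i^*)}{B_i(x_i^*)}\quad\text{and}\quad
\nu_i=(1+\mu_i)\nu_{i-1}\quad\text{for }i>k.$$
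By the chain rule, $\nu_H$ is the slope of $\log I_k(x_k(e^\theta))$ at $\log\delta$.
By convexity, $\nu_H>1$.

Let $\bN_i$ count the packets that reach node $i$ from slot $-n$ on and are queued ahead of the tagged one.
Then $\bD_i\ge\bN_i-n$.
Hence $\bN_{i+1}$ is at least $\bN_i$ plus the side arrivals of node $i+1$ in the $\bN_i$ slots that begin with $-n$.

Fix a small $\varepsilon>0$.
Let $n_k=\lceil(\nu_k-\varepsilon)n\rceil$ and $n_i=n_{i-1}+\lceil(\mu_i-\varepsilon)n_{i-1}\rceil$, and consider the following events.
\begin{itemize}
\item Node $k$ receives at least $n_k$ packets in the slots $-n,\dots,-1$.
\item For each $i>k$, node $i$ receives at least $n_i-n_{i-1}$ side packets in the $n_{i-1}$ slots that begin with $-n$.
\end{itemize}
Together they imply $\bD\ge n_H-n$.
They involve disjoint sets of sources and not the tagged batch, so they are independent.

Emptying the network before slot $-n$ can only lower their probabilities.
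After this change, Lemma~\ref{lem:h} shows that the counts have limiting log-moment generating functions $\log I_k(e^\theta)$ and $\log B_i(e^\theta)$ per slot.
These are finite near $\theta_k$ and $\theta_i$, and differentiable there.
By the G\"artner-Ellis lower bound~\cite[\S2.3]{DZ98}, the intersection of the events has probability at least $e^{-n(c+O(\varepsilon)+o(1))}$, where
$$c=(\nu_k\theta_k-\log\delta)+\sum_{i>k}\nu_{i-1}\big(\mu_i\theta_i-\log B_i(x_i^*)\big).$$
Since $\log B_i(x_i^*)=\theta_{i-1}-\theta_i$, the $i$-th term is $\nu_i\theta_i-\nu_{i-1}\theta_{i-1}$.
So $c=(\nu_H-1)\log\delta$, while $n_H-n=(\nu_H-1-O(\varepsilon))n+O(1)$.
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Exact asymptotics}

We first locate the starred values.

\begin{lemma}
\label{lem:star}
For $1\le i\le H$, we have $z_i^*<r_i$, $t_i^*<x_i^*$ and $t_{i-1}^*\le x_i^*$.
The last inequality is an equality if and only if $i$ is a bottleneck, and then $x_i^*<\tau_{i-1}$.
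\end{lemma}

\begin{proof}
Eq.~\eqref{eq:z} gives $z_{i-1}^*\le r_{i-1}$ and $t_{i-1}^*\le\min(x_i^*,\tau_{i-1})$, the latter with equality exactly at the bottlenecks.
Thus $t_i^*\le x_{i+1}^*<x_i^*$ for $i<H$.
For $i=H$ we have $z_H^*=t_H^*=1$.
It remains to exclude $z_i^*=r_i$ for $1\le i<H$.

In that case $\tau_i=t_i^*<x_i^*$.
For each child $c$ of $i$, the quotient $M_i/M_c$ is a nonconstant generating function.
As $\tau$ solves $\tau M'(\tau)/M(\tau)=1$, this gives $\tau_c>\tau_i$.
So $I_i=M_i$ on an interval that extends beyond $\tau_i$.
By convexity of $\log I_i(e^\theta)$, we get $I_i(x)/x>1/r_i$ for all $x>\tau_i$.
Then $I_i(x_i^*)>x_i^*/z_i^*=\delta$, a contradiction.
\end{proof}

We now make three assumptions.
\begin{enumerate}
\item[(a)] Every source with positive mean emits a batch of size one with positive probability.
\item[(b)] There is only one bottleneck, node $k$.
\item[(c)] No side link $c$ of a node $i\ge k$ satisfies $\tau_c=x_i^*$.
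\end{enumerate}
A side link $c$ of a node $i\ge k$ is \emph{saturated} if $\tau_c<x_i^*$.
Let $N$ be the number of saturated links.

\begin{theorem}
\label{th:exact}
For light-tailed sources satisfying (a), (b) and (c), there is a constant $C\in(0,\infty)$ such that
$$\proba(\bD\ge R)\underset{R\to\infty}\sim C\,R^{-3N/2}\,\delta^{-R}.$$
\end{theorem}

The idea is to write $\sigma_i(n,x)$ as a mixture of geometric sequences in $n$, for which Eq.~\eqref{eq:rec} can be summed.
For $i\ge k$, let
$$\beta_i(x)=A_i(x)\prod_{c\text{ unsaturated}}M_c(x)\prod_{c\text{ saturated}}\frac x{r_c},$$
with products over the side links of $i$.
Near the circle $|x|=x_i^*$, this function is analytic and $|\beta_i(x)|\le\beta_i(|x|)=B_i(|x|)$.
Let $\omega$ have one coordinate $\omega_c\in[0,\varepsilon_i]$ for each saturated link of $i$.
Put $|\omega|=\sum_c\omega_c$ and $d\pi_i=\prod_c\sqrt{\omega_c}\,d\omega_c$, which is a unit mass if there is no such link.

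\begin{lemma}
\label{lem:mix}
Let $i\ge k$ and $|x^\circ|=x_i^*$.
There is a function $w_i$, analytic near $(x^\circ,0)$, with the following property.
For every small $\varepsilon_i>0$, there is $\vartheta<1$ such that, uniformly in a neighborhood of $x^\circ$,
\begin{equation}
\label{eq:mix}
\sigma_i(n,x)=\int w_i(x,\omega)\big(\beta_i(x)e^{-|\omega|}\big)^n\,d\pi_i(\omega)+O\big(\vartheta^nB_i(x_i^*)^n\big).
\end{equation}
If $x^\circ=x_i^*$, then $w_i(x^\circ,0)>0$.
If $x^\circ\ne x_i^*$, and $A_i\ne1$ or $i$ has an unsaturated side link, then we can take $w_i=0$.
\end{lemma}

\begin{proof}
Write $\xi=x_i^*$.
We expand each factor of Eq.~\eqref{eq:sigma}.

The factor of the local source is a geometric sequence of ratio $A_i(x)$.
If $A_i\ne1$ and $x^\circ\ne\xi$, then $|A_i(x^\circ)|<A_i(\xi)$ by (a).

For a link $c$, we apply Cauchy's formula to the second series of Eq.~\eqref{eq:mh}.
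By (a), the coefficients of $z$ and $z^2$ in $T_c$ are positive, so $|T_c(z)|<T_c(|z|)$ unless $z\ge0$.

Suppose that $\xi<\tau_c$.
In the disk $|z|\le\xi/M_c(\xi)$, whose radius is less than $r_c$, the equation $T_c(z)=x^\circ$ has no root if $x^\circ\ne\xi$, and one simple root if $x^\circ=\xi$.
Integrate on a slightly larger circle.
For $x$ near $x^\circ$, this gives
$$h_c(n,x)=w(x)M_c(x)^n+O\big(\vartheta^nM_c(\xi)^n\big),$$
with $w=0$ in the first case and $w(\xi)>0$ in the second.

Suppose that $\xi>\tau_c$.
By singular inversion~\cite[Th.~VI.6]{FS09}, $r_c$ is the only singularity of $T_c$ on its circle of convergence.
Near it, $T_c=\tau_c-a\sqrt{1-z/r_c}+\cdots$ is an analytic function of the square root, with $a>0$.
So $T_c$ extends to a slightly larger disk slit along $[r_c,\infty)$, in which $|T_c|$ stays below a constant smaller than $\xi$.
Integrate on the circle $|z|=r_ce^{\varepsilon_i}$ and on both sides of the slit, where we put $z=r_ce^\omega$.
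This gives
$$h_c(n,x)=\int_0^{\varepsilon_i}w(x,\omega)\Big(\frac{xe^{-\omega}}{r_c}\Big)^n\sqrt\omega\,d\omega
+O\Big(\Big(\frac{|x|e^{-\varepsilon_i}}{r_c}\Big)^n\Big),$$
with $w$ analytic.
We have $w(\xi,0)>0$, because $\frac{T-1}{(r_c-1)(1-T/\xi)}$ has a positive derivative in $T$.

The shifts $e_c$ only modify the functions $w$.
Multiply the expansions.
If the neighborhood of $x^\circ$ is small enough, every product that contains an exponentially smaller factor goes into the error term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
By Theorem~\ref{th:rate}, $\Phi(u)=\E[u^{\bD}]$ is analytic for $|u|<\delta$.
We study it near each point $u^\circ$ of the circle $|u|=\delta$.

\emph{Two convergence facts.}
First, if $i<H$ and $1\le z<z_i^*$, then $F_i(u,z)<\infty$ for some $u>\delta$.
Indeed, Lemma~\ref{lem:bound} applies with $u=x_i^*/z$, since $I_j(x_j^*)\le\delta<u$.
Second, $F_{k-1}$ converges in a neighborhood of $(\delta,z_{k-1}^*)$.
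This follows from Lemma~\ref{lem:bound} by continuity, since $I_j(x_j^*)<\delta$ for $j<k$ and $z_{k-1}^*<r_{k-1}$.

\emph{One hop.}
Let $i\ge k$ and $|z^\circ|=z_i^*$.
Take $(u,z)$ near $(u^\circ,z^\circ)$, with $|u|<\delta$ and $|z|\le z_i(|u|)$, and put $x=uz$.
Then $|z|B_i(|x|)\le z_{i-1}(|u|)$ and $I_i(|x|)<|u|$.
As in Lemma~\ref{lem:bound}, the series in Eq.~\eqref{eq:rec} converge absolutely.
Insert Eq.~\eqref{eq:mix} and write $z'=z\beta_i(x)e^{-|\omega|}$.
We obtain
\begin{equation}
\label{eq:hop}
F_i(u,z)=\kappa_i\Big(1-\frac{T_i(z)}x\Big)\int\frac{w_i(x,\omega)\,F_{i-1}(u,z')}{1-T_{i-1}(z')/x}\,d\pi_i(\omega)+\mathcal R_i(u,z).
\end{equation}
The series that defines $\mathcal R_i$ is dominated by a multiple of
$F_{i-1}(|u|,\hat z)/(1-T_{i-1}(\hat z)/|x|)$, for some fixed $\hat z<z_{i-1}^*$.
By the first fact and Lemma~\ref{lem:star}, $\mathcal R_i$ is analytic in a full neighborhood of $(u^\circ,z^\circ)$.

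If $w_i\ne0$, then $x^\circ=u^\circ z^\circ$ is positive or $\beta_i$ is a monomial.
In both cases $|z^\circ\beta_i(x^\circ)|=z_{i-1}^*$.
Also $|z'|\le z_{i-1}(|u|)$.
So the step can be repeated at node $i-1$.

\emph{All the hops.}
Apply Eq.~\eqref{eq:hop} for $i=H,\dots,k$, starting from $z=1$.
The cutoffs $\varepsilon_i$ and the neighborhoods are chosen from upstream to downstream, so that each $z'$ stays in the neighborhood used at node $i-1$.
For $i>k$, the denominator in Eq.~\eqref{eq:hop} does not vanish, by Lemma~\ref{lem:star} and (b).
The remainders therefore contribute functions that are analytic at $u^\circ$.
If some $w_i$ is zero, $\Phi$ is analytic at $u^\circ$.
Otherwise
\begin{equation}
\label{eq:local}
\Phi(u)=\int\frac{P(u,\omega)}{1-q(u,\omega)}\,d\pi(\omega)+\text{a function analytic at }u^\circ .
\end{equation}
Here $\omega=(\omega^{(k)},\dots,\omega^{(H)})$ has $N$ coordinates, $\pi$ is the product of the $\pi_i$, and
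$$x_H=u,\qquad x_{i-1}=x_i\beta_i(x_i)e^{-|\omega^{(i)}|},\qquad z_i=x_i/u,\qquad q=\frac{T_{k-1}(z_{k-1})}{x_k}.$$
The function $P$ is the product of $F_{k-1}(u,z_{k-1})$ and of the other factors of Eq.~\eqref{eq:hop}.
By the second fact, it is analytic near $(u^\circ,0)$.
For $u^\circ=\delta$, Lemmas~\ref{lem:star} and~\ref{lem:mix} give $P(\delta,0)>0$.

\emph{The points $u^\circ\ne\delta$.}
Suppose that $q(u^\circ,0)=1$.
If $k\ge2$, then $|T_{k-1}(z_{k-1})|=x_k^*=T_{k-1}(|z_{k-1}|)$.
By (a), $z_{k-1}$ is positive, and so is $x_k=T_{k-1}(z_{k-1})$.
If $k=1$, then $x_1$ is positive because $A_1\ne1$ and $w_1\ne0$, and $z_0=x_1$.
In both cases $x_{k-1}$ is positive too, so $u^\circ=x_{k-1}/z_{k-1}=\delta$.
Taking small cutoffs in Eq.~\eqref{eq:local}, we conclude that $\Phi$ is analytic at every $u^\circ\ne\delta$.

\emph{The point $\delta$.}
Let $I(u,\omega)=M_{k-1}(x_k)\beta_k(x_k)e^{-|\omega^{(k)}|}$ and $\zeta=x_k/M_{k-1}(x_k)$.
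Since $x_k^*<\tau_{k-1}$, we have near $(\delta,0)$
$$x_k(1-q)=T_{k-1}(\zeta)-T_{k-1}(\zeta I/u).$$
So $1-q$ is $1-I/u$ times an analytic function that is positive at $(\delta,0)$.
At that point, the derivative of $\log(I/u)$ in $\log u$ is $\nu_H-1>0$, and its derivative in each $\omega_c$ is negative.
By the implicit function theorem, $1-q$ has a simple zero $u=\delta e^{\gamma(\omega)}$, where
$$\gamma(\omega)=\sum_c\gamma_c\omega_c+O(|\omega|^2)\quad\text{and}\quad\gamma_c>0.$$
The polar part of $P/(1-q)$ is $p(\omega)/(1-ue^{-\gamma(\omega)}/\delta)$, with $p$ continuous and $p(0)>0$.

The integral of this polar part is analytic outside $[\delta,\infty)$.
Subtracting it from $\Phi$ leaves a function that is analytic in a disk of radius larger than $\delta$.
Up to an exponentially small term, we therefore have
$$\delta^R\,\proba(\bD=R)=\int p(\omega)e^{-R\gamma(\omega)}\,d\pi(\omega)
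\sim p(0)\prod_c\frac{\Gamma(3/2)}{(\gamma_cR)^{3/2}}.$$
The equivalent follows by scaling $\omega$ by $1/R$ and using dominated convergence.
Summing the tail proves the theorem.
\end{proof}

\section{The worst tree}
\label{sec:worst}

A dimensioning rule should remain valid when the tree is rearranged or made deeper.
We therefore look for the largest delay that a given traffic can produce.
Call a line \emph{adverse} if, at each node, the tagged packet is queued behind all the packets that arrive in the same slot.

\begin{lemma}
\label{lem:compare}
Fix all the batches. Neither of the following operations decreases $\bD$.
\begin{enumerate}
\item Turning the tree into an adverse line, by injecting the batches of each side subtree of node $i$ directly into node $i$.
\item Replacing a node of an adverse line by two consecutive nodes that share its external packets, the line remaining adverse and the tagged packet entering at its first node.
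\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:red}, the busy slots of each node $i$ of the path are unchanged, if we identify a split node with its second half.
In particular, all these networks are empty in slot $\bS_H$.
Let $\bN_i$ count the packets that leave node $i$ in $(\bS_H,\bD_i]$, with $\bN_0=1$.
Then $\bD_i$ is the $\bN_i$-th busy slot of $i$ after $\bS_H$, so it is the same increasing function of $\bN_i$ in each network.

By FIFO, $\bN_i-\bN_{i-1}$ counts the side packets that reach $i$ after $\bS_H$ and ahead of the tagged one.
Before the operation, they all entered the network in $(\bS_H,\bD_{i-1}]$.
After it, every side packet that entered in $(\bS_H,\bD_{i-1}]$ is counted, with the new value of $\bD_{i-1}$.
By induction on $i$, neither $\bN_i$ nor $\bD_i$ decreases.
\end{proof}

Poisson traffic can be split indefinitely, which leads to a continuous line.
Define
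$$\psi(\theta)=\begin{cases}1-\log\dfrac{e^\theta-1}\theta&\text{if }0<\theta\le1,\\[2mm]
-\log(1-e^{-\theta})&\text{if }\theta\ge1.\end{cases}$$
This is a decreasing bijection from $(0,\infty)$ onto $(0,1)$.
Let $\theta_\rho=\psi^{-1}(\rho)$.

\begin{theorem}
\label{th:worst}
Let $0<\rho<1$. There is a random variable $\bD_\rho$ such that, for every $R$,
$$\sup\proba(\bD\ge R)=\proba(\bD_\rho\ge R),$$
where the supremum is over all trees with Poisson sources of total load $\rho$, all orders of the ports and all flows.
For $1<u<e^{\theta_\rho}$,
\begin{equation}
\label{eq:worst}
\E[u^{\bD_\rho}]=(1-\rho)\,z(0)\,\exp\int_0^\rho\frac{t(y)}{1-y\,t(y)}\,dy,
\end{equation}
where $z(y)=1/(u-(u-1)e^{\rho-y})$ and $t(y)$ is the smallest positive root of $t=z(y)e^{y(t-1)}$.
Moreover, $\frac1R\log\proba(\bD_\rho\ge R)\to-\theta_\rho$.
\end{theorem}

\begin{proof}
\emph{Construction.}
The packets other than the tagged one can be represented by a Poisson process of unit intensity on $\mathbb Z\times(0,\rho]$.
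The first coordinate is the slot of arrival, and we call the second one the mark.
A partition $0=y_0<\dots<y_H=\rho$ defines an adverse line, whose node $i$ receives the marks in $(y_{i-1},y_i]$.
By Lemma~\ref{lem:compare}, the delay in a tree is stochastically at most the delay for the partition $y_i=\rho_i$, and refining a partition does not decrease the delay.

The busy period of the root that contains slot $0$ has finitely many packets, with distinct marks.
A node that receives none of these marks delays no packet of that period.
So all the partitions that separate the marks give the same delay.
We call it $\bD_\rho$; it dominates the delay for every partition.

Let $\bD^{(H)}$ be the delay for the uniform partition $y_i=i\rho/H$.
Almost surely, $\bD^{(H)}=\bD_\rho$ for large $H$.
A typical packet of the first source is alone in its batch, and thus last in it, with probability $e^{-\rho/H}\to1$.
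This proves the first claim.
Fatou's lemma and $\bD^{(H)}\le\bD_\rho$ also give $\E[u^{\bD^{(H)}}]\to\E[u^{\bD_\rho}]$ for $u>1$.

\emph{The uniform line.}
Theorems~\ref{th:law} and~\ref{th:rate} apply to $\bD^{(H)}$ with $b_i=A_i$ for all $i\ge1$, since their proofs do not use the form of $b_1$.
On a line, Eq.~\eqref{eq:delta} can be written with $M_i(x_i)=e^{y_i(x_i-1)}$ in place of $I_i(x_i)$.
Indeed, the two are equal if $x_i\le\tau_{i-1}$, and otherwise
$$I_i(x_i)\le M_i(x_i)=M_{i-1}(x_i)\,x_{i-1}/x_i\le M_{i-1}(x_{i-1}),$$
so that the claim follows by induction on $i$.

Let $u=e^\theta$.
The recursion $x_{i-1}=x_ie^{(x_i-1)\rho/H}$ is the Euler scheme for $(\log x)'=1-x$, run downward from $x(\rho)=u$.
The solution is
$$x(y)=uz(y)=\frac1{1-e^{a-y}},\qquad\text{where }a=\rho+\log(1-e^{-\theta}),$$
and the scheme converges uniformly on compact subsets of $(a,\rho]\cap[0,\rho]$.
On this set, $y(x(y)-1)-\theta$ has the sign of $a-\varphi(y)$, where $\varphi(y)=y-\log(1+y/\theta)$.
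The minimum of $\varphi$ on $[0,\infty)$ is reached at $y=\max(0,1-\theta)$, and
$$a-\min\varphi=\rho-\psi(\theta).$$

\emph{The case $\theta<\theta_\rho$.}
Then $a<0$, and $e^{y(x(y)-1)}<u$ on $[0,\rho]$.
For large $H$, Theorem~\ref{th:rate} thus gives
$$\E\big[u^{\bD^{(H)}}\big]=(1-\rho)\,z_0\prod_{i=1}^H\Big(1+\frac{t_{i-1}-t_i}{x_i-t_{i-1}}\Big).$$
Since $ze^{y(x-1)}<x$, the root $t$ satisfies $t<x$ and $yt<1$.
It is therefore a smooth function of $(y,z)$ near the curve $(y,z(y))$.
So the logarithm of the product tends to $-\int_0^\rho t'/(x-t)\,dy$.
Differentiating $\log t=\log z+y(t-1)$, with $(\log z)'=1-x$, gives $-t'/(x-t)=t/(1-yt)$.
This proves Eq.~\eqref{eq:worst}, and Markov's inequality bounds the tail from above.

\emph{The case $\theta>\theta_\rho$.}
We find $y$ with $\max(a,0)<y<\rho$ and $y(x(y)-1)>\theta$.
If $a>0$, take $y$ slightly above $a$.
If $a\le0$, then $\min\varphi<0$, so $\theta<1$; take $y=1-\theta$, which is less than $\psi(\theta)<\rho$.
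Hence the uniform line has $\delta\le e^\theta$ for large $H$.
As $\bD_\rho\ge\bD^{(H)}$, Theorem~\ref{th:rate} gives the matching lower bound on the tail.
\end{proof}

A single Poisson queue of load $\lambda$ has the exponent $\theta$ given by $\theta/(e^\theta-1)=\lambda$.
So, for $\rho\ge1-\log(e-1)\approx0.459$, \emph{the worst-case delay at load $\rho$ decays like that of a single queue of load $e^{\rho-1}$}.
Differentiating Eq.~\eqref{eq:worst} at $u=1$ and integrating by parts gives the worst mean delay,
$$\E[\bD_\rho]=\frac12\int_0^\rho e^{\rho-y}\Big(1+\frac1{(1-y)^2}\Big)dy .$$

\section{Numerical evaluation}
\label{sec:num}

The values below are computed from the formulas; no simulation is involved.

Take a root without local source and three leaves with geometric batches.
Our flow enters at the first leaf, with $A_1(x)=32/(33-x)$, of mean $1/32$.
The two other leaves have $A_c(x)=9/(10-x)$, of mean $1/9$, so that $\tau_c=5$ and $r_c=25/9$.
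For $5\le u\le6$, we have
$$B_2(u)=(9u/25)^2,\qquad I_2(u)=A_1(u)B_2(u),\qquad I_1(x_1(u))=A_1(uB_2(u)).$$
We find $I_2(6)\approx5.53$, $I_1(x_1(5.9))\approx5.01$ and $I_1(x_1(6))\approx6.39$.
Thus $5.9<\delta<6$, the only bottleneck is node $1$, and both side links are saturated.
Theorem~\ref{th:exact} gives
$$\proba(\bD\ge R)\sim C\,R^{-3}\,\delta^{-R},\qquad\delta\approx5.97 .$$

Here the bottleneck is the least loaded node of the network, whose own waiting time decays like $32^{-R}$.
A long busy period at this node is amplified at the root, where cross traffic accumulates in front of the packet.
Moreover, the factor $R^{-3}$ cannot occur in the coefficients of an algebraic function~\cite[Th.~VII.8]{FS09}.
So $\E[u^{\bD}]$ is transcendental although all the inputs are rational.
Unlike on a line, no finite formula built from kernel roots and rational operations can express it.

Table~\ref{tab} compares the exponent of Theorem~\ref{th:worst} with that of one queue receiving the same traffic.
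Arbitrarily many FIFO hops reduce the exponent by about $5\%$ at load $0.9$, and by about $35\%$ at load $0.3$.

\begin{table}[htbp]
\centering
\begin{tabular}{l|cccc}
Load $\rho$ & $0.3$ & $0.5$ & $0.8$ & $0.9$\\\hline
Single queue & $2.06$ & $1.26$ & $0.43$ & $0.207$\\
Worst case over all trees, $\theta_\rho$ & $1.35$ & $0.93$ & $0.39$ & $0.197$
\end{tabular}
\caption{Decay exponents of the delay for Poisson traffic.}
\label{tab}
\end{table}

\section{Conclusion}

In a FIFO tree of unit-rate queues, one integer carries all the dependence between the successive waiting times of a packet: its rank in the current busy period.
This gives the end-to-end delay of each flow, its decay rate for light-tailed sources, and the optimal topology-free bound for Poisson sources.

Three questions remain open.
When there are several bottlenecks, when a link is exactly at its threshold, or when (a) fails, we have the decay rate but no equivalent of the tail.
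Our argument needs an idle node to have an empty subtree, which fails if the rates increase toward the root or if flows leave the tree on the way.
Finally, we have not treated deadline-based or weighted policies.

\end{document}
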